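# Delayed feedback control of active particles: the minimal cost of the journey

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the least energy needed to steer an active Brownian particle whose orientation is never observed. The particle moves in $d=2$ or $3$ dimensions without external forces or torques and starts with a uniformly distributed orientation. Only its motility is controlled, by an arbitrary causal function of the recorded positions. The cost is the friction coefficient times the time integral of the squared motility. We prove that reaching a plane at distance $L$ in finite mean time costs on average at least $2d\,k_BT\,L/\sqrt{D_T\tau_R}$, where $D_T>0$ is the translational diffusion constant and $\tau_R$ is the rotational relaxation time. The constant is optimal. For a sphere in a bulk fluid it equals $3\sqrt6\,k_BT$ per radius travelled, whereas the cost can be made arbitrarily small if the orientation is observed. The bound involves no expansion in the delay or the activity, and it is approached by an explicit feedback rule with one memory variable.

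## I. Introduction

Light-driven microswimmers can be guided to a target without being turned. In photon nudging, the propulsion is switched on whenever rotational diffusion happens to point the particle the right way [1,2]. This requires an image of the orientation, which is hard to obtain for small particles.

Khadem and Klapp [3] proposed using the displacement $\mathbf r(t)-\mathbf r(t-\delta)$ over a delay time $\delta$ instead. They calculated the mean arrival time of one such rule for small delays and confirmed it by simulations without translational noise. They also noted that the laser must keep running, since a particle at rest reveals nothing about its heading, and they left the thermodynamics of the method open.

Their observation suggests a general question. When only positions are recorded, propulsion is both the motor and the measuring device, as in dual control [4]. How much energy must then be spent on transport, however well the record is used?

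We answer this question exactly for a free active Brownian particle with controlled motility and quadratic cost. There is a positive minimal cost per unit distance, which cannot be avoided by moving slowly. The lower bound covers all delays, nonlinear rules and pulse sequences, and it also limits the arrival time at bounded motility.

Several earlier results are related. Cocconi, Knight and Roberts [5] and Stutzer and Loos [6] infer a hidden propulsion from positions in order to optimize an external force. There the activity is given, so the controller does not pay for its signal. Navigation speed has been bounded in terms of acquired information [7–9]. The closest such work is by Leighton *et al.* [9], who obtain an exact speed–information frontier for a constant-speed swimmer that senses and turns its heading, using a ground-state problem on the circle. The energetics of an explicit polarity sensor is treated in Ref. [10], and nonlinear filtering is combined with optimal tumbling in Ref. [11].

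Our proof starts from the classical entropy balance of a nonlinear filter [12]. That balance alone gives a constant too small by a factor $\sqrt d$, because it also counts information about directions perpendicular to the route. The main task is to show that no adaptive strategy can use this information to lower the cost.

Section II defines the model and states the results. Section III proves the lower bound, constructs a strategy approaching it, and gives some consequences. Section IV is a summary.

## II. Model and main results

We consider the Langevin equation, in the Itô sense,

$$
d\mathbf r=v(t)\,\hat{\mathbf e}(t)\,dt+\sqrt{2D_T}\,d\mathbf W,\qquad \mathbf r(0)=0, \tag{1}
$$

in $d\in\{2,3\}$ dimensions, with $D_T>0$. The orientation $\hat{\mathbf e}$ diffuses on the unit sphere with generator $D_R\Delta$, where $D_R>0$. It starts from the uniform distribution and is independent of the Wiener process $\mathbf W$. We write $\lambda=d-1$ and $\tau_R=1/(\lambda D_R)$.

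A strategy is *position-based* if $v(t)$ is a measurable, non-anticipating functional of the path $\mathbf r$ and, possibly, of independent random numbers. We require only that eqn. (1) has a solution, which may be weak. The motility may be unbounded or negative. Stopping times refer to the same information as the strategy.

With the friction coefficient $k_BT/D_T$, the mean cost up to a stopping time $\tau$ is

$$
\mathcal W(\tau)=\frac{k_BT}{D_T}\Big\langle\int_0^\tau v^2\,dt\Big\rangle . \tag{2}
$$

If $v$ is updated at discrete times, this is the mean work of the propulsion force. Imaging and computation are not charged.

**Theorem 1.** *For every position-based strategy and every stopping time with finite mean and finite cost,*

$$
\mathcal W(\tau)\ \ge\ 2d\,k_BT\,\frac{|\langle\mathbf r(\tau)\rangle|}{\sqrt{D_T\tau_R}} . \tag{3}
$$

**Theorem 2.** *Let $\tau_L$ be the first time at which the coordinate $x$ reaches $L>0$. Over position-based strategies with $\langle\tau_L\rangle<\infty$,*

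$$
\inf\mathcal W(\tau_L)=2d\,k_BT\,\frac{L}{\sqrt{D_T\tau_R}} . \tag{4}
$$

*The infimum is unchanged if the controller reads only $x$ and must keep $0\le v\le v_{\max}$, for any $v_{\max}>0$.*

The finite mean excludes waiting for free diffusion, which reaches the plane at no cost but in infinite mean time. A no-slip sphere of radius $R_0$ has $D_T\tau_R=2R_0^2/3$, so eqn. (4) becomes $3\sqrt6\,k_BT\,L/R_0$.

Both theorems also hold, with $d=3$ and the cost (2), for a particle that translates in a plane but rotates in three dimensions, as in Ref. [3]. To see this, add a third coordinate that the controller ignores.

In the proofs we measure time in units of $1/D_R$ and length in units of $\sqrt{2D_T/D_R}$. Writing $u$ for the dimensionless motility, we have

$$
d\mathbf r=u\,\hat{\mathbf e}\,dt+d\mathbf W,\qquad \mathcal W=2k_BT\Big\langle\int_0^\tau u^2dt\Big\rangle .
$$

## III. Position-based feedback control

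### A. Lower bound on the cost

#### 1. Equation of motion for the conditional distribution

We prove that, for every position-based process $\theta(t)\in[-1,1]$,

$$
\Big\langle\int_0^\tau\theta\,u\,e_x\,dt\Big\rangle\le\frac1{d\sqrt{2\lambda}}\Big\langle\int_0^\tau u^2dt\Big\rangle . \tag{5}
$$

Since $\langle\mathbf W(\tau)\rangle=0$, Theorem 1 follows by taking $\theta=1$ and choosing the $x$-axis along $\langle\mathbf r(\tau)\rangle$.

We first reduce to simple strategies. Switch the propulsion off at $\tau$, at time $n$, or when $\int u^2dt$ reaches $n$, whichever comes first. Since $\int_0^\tau|u|\,dt\le\frac12(\tau+\int_0^\tau u^2dt)$, dominated convergence shows that it suffices to treat a fixed time interval with $\int u^2dt\le n$.

By Girsanov's theorem, the law of the system then has density

$$
\exp\Big(\int u\,\hat{\mathbf e}\cdot d\mathbf r-\tfrac12\int u^2dt\Big) \tag{6}
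$$

with respect to a reference law under which $\mathbf r$ is a Wiener process independent of $\hat{\mathbf e}$. The second moment of (6) is at most $e^n$.

Under the reference law, replace $u$ on each cell of a uniform time grid by its average over the preceding cell, and by zero on the first cell. These bounded step strategies still satisfy $\int u^2dt\le n$, and they converge to $u$ in $L^2$ as the grid is refined. Their densities converge in probability and are uniformly integrable, so both sides of (5) converge. We may therefore assume that $u$ is a bounded step strategy.

Let $\pi_t$ be the conditional density of $\hat{\mathbf e}(t)$ given the record. All densities and integrals on the sphere refer to the uniform probability measure. The Kushner–Stratonovich equation [13] reads

$$
d\pi=\Delta\pi\,dt+u\,\pi\,(\hat{\mathbf e}-\mathbf m)\cdot(d\mathbf r-u\,\mathbf m\,dt),\qquad \pi_0=1, \tag{7}
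$$

where $\mathbf m=\int\hat{\mathbf e}\,\pi$ and $\mathbf r-\int u\,\mathbf m\,dt$ is a Wiener process for the observer.

The density is smooth and positive. Indeed, on each cell the unnormalized density, multiplied by $\exp(-u\,\hat{\mathbf e}\cdot\mathbf r(t))$, solves pathwise a linear parabolic equation with coefficients smooth in $\hat{\mathbf e}$.

Define

$$
s=|\mathbf m|^2,\qquad a=m_x^2,\qquad S=d\Big(\int\hat{\mathbf e}\hat{\mathbf e}^T\pi-\mathbf m\mathbf m^T\Big),
$$

$$
H=\int\pi\ln\pi,\qquad K=\frac1{d\lambda}\int\frac{|\nabla\pi|^2}{\pi}.
$$

Thus $a\le s<1$ and $\operatorname{tr}S=d(1-s)$. By eqn. (7), $\mathbf m$ has drift $-\lambda\mathbf m$ and noise matrix $uS/d$. The entropy $H$ has drift $-d\lambda K+u^2\operatorname{tr}S/(2d)$, which is the balance of Ref. [12].

#### 2. A storage function

If $S$ always had its initial value $\mathbb 1$, Itô's formula for $m_x^2$ would give (5). However, $S_{xx}$ can be close to $d$, and then swimming is much more informative. To account for the price of reaching such states, we construct a storage function in the sense of Willems [14]. It uses the following constants.

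| $d$ | $k$ | $\mu$ | $c$ | $\vartheta$ |
|---|---|---|---|---|
| 2 | $3/4$ | $3/2$ | $4/3$ | $1/2$ |
| 3 | $1$ | $2$ | $3/2$ | $11/20$ |

They satisfy $4k=d+1$, $\mu d=3(d-1)$ and $c\mu=d$. Put

$$
g=g(s)=(1-ks)^{-1/2},\qquad \omega=1-\vartheta s,
$$

$$
\Phi(\pi)=m_x^2+\mu\Big(\frac2dH-\int_0^sg(s')\,ds'\Big). \tag{8}
$$

As a function of $\mathbf m$, the last integral has Hessian $2B$, where $B=g\,(\mathbb 1-k\,\mathbf m\mathbf m^T)^{-1}$. By Itô's formula, the drift of $\Phi(\pi_t)$ is

$$
-2\lambda\,\mathcal D+\frac{u^2}{d^2}\,(2-\mathcal R), \tag{9}
$$

where, with $\hat{\mathbf i}$ the unit vector along $x$,

$$
\mathcal D=a+\mu(K-sg),\qquad
\mathcal R=2-|S\hat{\mathbf i}|^2-\mu\big(\operatorname{tr}S-\operatorname{tr}SBS\big).
$$

**Proposition 3.** *For $d\in\{2,3\}$, every smooth positive probability density satisfies $\mathcal D\ge0$, $\mathcal R\ge0$ and $\mathcal D\mathcal R\ge m_x^2$.*

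*Proof of Theorem 1, given Proposition 3.* For $u=0$, eqn. (9) shows that $\Phi$ decreases along the heat flow towards $\Phi(1)=0$. Hence $\Phi\ge0$. Integrating (9) from $\pi_0=1$, localizing the martingale part and using monotone convergence, we get

$$
\Big\langle\int\Big(2\lambda\mathcal D+\frac{u^2}{d^2}\mathcal R\Big)dt\Big\rangle\le\frac2{d^2}\Big\langle\int u^2dt\Big\rangle .
$$

By Proposition 3, the integrand on the left is at least $2\sqrt{2\lambda}\,|u\,m_x|/d$. Since $\langle\theta ue_x\rangle=\langle\theta um_x\rangle$, this proves (5). ∎

Proposition 3 follows from two lemmas, which use the following notion. Write $\mathbf m=\sqrt s\,\hat{\mathbf n}$ with $|\hat{\mathbf n}|=1$. For $s\le1/2$, call a symmetric matrix *admissible* if it has $\hat{\mathbf n}$ as an eigenvector with eigenvalue in $[0,\omega\sqrt{1-cs}]$, and its other eigenvalues lie in $[0,\omega]$. Every admissible matrix $M$ satisfies

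$$
|M\hat{\mathbf i}|\le w_0:=\omega\sqrt{1-ca}. \tag{10}
$$

#### 3. Role of rotational noise

The first lemma says that rotational noise quickly erases any state in which swimming is unusually informative.

**Lemma 4.** *One always has $K\ge sg$. If $s\le1/2$, there is an $\eta\ge0$ such that*

$$
K\ge sg+\frac4d\eta^2,\qquad |S\hat{\mathbf i}|\le w_0+Z_d(\eta),
$$

*where $Z_2(\eta)=2\eta$ and $Z_3(\eta)=1.95\,\eta+3\eta^2$.*

*Proof.* Let $\zeta=\hat{\mathbf e}\cdot\hat{\mathbf n}$ and $\kappa=ks$.

*Step 1: the range $\kappa\ge5/9$.* Integration by parts and the Cauchy–Schwarz inequality give the angular uncertainty relation (cf. Ref. [15])

$$
\lambda\sqrt s=\int\nabla\pi\cdot\nabla\zeta\le\sqrt{d\lambda K(1-s)} .
$$

So $K\ge\lambda s/[d(1-s)]$. This is at least $sg$ when $s\ge5/9$ for $d=3$, and when $s\ge2/3$ for $d=2$. Both ranges include $\kappa\ge5/9$.

*Step 2: parameters for $\kappa\le5/9$.* The eigenvalues of $-\Delta$ are $\lambda_j=j(j+d-2)$. Multiplication by $\zeta$ couples only neighbouring degrees. Its block from degree $j-1$ to degree $j\ge2$ has norm $\gamma_j$, with $\gamma_j^2=1/4$ for $d=2$ and $\gamma_j^2=j^2/(4j^2-1)$ for $d=3$. Set

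$$
N=\lambda\Big(1-\frac\kappa2\Big)^2g^3,\qquad b_1=\frac{\sqrt{d\,s}}{2-\kappa},\qquad E=Nb_1^2,\qquad h=\sqrt d\,Nb_1,
$$

$$
\nu=\Big(1-\frac{2k}d\Big)\Big(1+\frac\kappa2\Big),\qquad \Lambda=\frac{d\gamma_2^2N}{\nu},\qquad b_2=\frac{\gamma_2hb_1}{\Lambda}=\frac{\nu b_1^2}{\sqrt d\,\gamma_2}.
$$

Substitution gives

$$
h\sqrt s-E=\frac{d\lambda}4\,sg,\qquad \frac{\gamma_2^2h^2}\Lambda=\nu E. \tag{11}
$$

With $\lambda_*=\lambda_3-\lambda-1$, which is $7$ or $9$, we claim that

$$
\lambda+\nu E\le N\le\lambda+(1-\nu)E, \tag{12}
$$

$$
2\lambda\le\Lambda\le\lambda_2+\tfrac23E,\qquad \gamma_3^2h^2\le\tfrac13\lambda_*E\le9. \tag{13}
$$

For (12), let $\alpha=d/(4k)-1/2\le1/4$. Then $E=\lambda g^3(\frac12+\alpha)\kappa$ and $\nu E=\lambda g^3\alpha\kappa(1+\kappa/2)$. The bounds $\frac38\kappa^2\le(1-\kappa)^{3/2}-1+\frac32\kappa\le\frac12\kappa^2$ imply

$$
\frac\kappa2-\frac{\kappa^2}4\le\frac{N-\lambda}{\lambda g^3}\le\frac\kappa2-\frac{\kappa^2}8 .
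$$

This gives (12), because $\kappa\le2/3$.

For (13), note that $g\le3/2$, $E\le3$ and

$$
\lambda(1+\kappa/2)\le N\le\lambda g(1+\kappa/2)\le\tfrac{23}{12}\lambda .
$$

The bound on $\gamma_3^2h^2=d\gamma_3^2NE$ follows. For $d=2$ we obtain $2\le\Lambda\le3$. For $d=3$ we obtain $24/5\le\Lambda\le24g/5$ and $\frac23E=g^3-g$. It remains to observe that $g^3+3+3\ge3\cdot9^{1/3}g>29g/5$.

*Step 3: completing squares.* Let $\psi=\sqrt\pi$ have components $\psi_j$ of degree $j$, with $L^2$ norms $\rho_j$. By (11),

$$
\mathcal Q:=\big(\psi,(-\Delta-h\zeta+E)\psi\big)=\frac{d\lambda}4(K-sg).
$$

By (13), the couplings above degree two satisfy

$$
2h\gamma_3\rho_2\rho_3\le\tfrac13E\rho_2^2+\lambda_*\rho_3^2,\qquad
2h\gamma_{j+1}\rho_j\rho_{j+1}\le\rho_j^2+9\rho_{j+1}^2\quad(j\ge3).
$$

Let $J$ be the block of $\zeta$ from degree one to degree two. Since $\lambda_j-10\ge\lambda$ for $j\ge4$,

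$$
\mathcal Q\ge E\psi_0^2-2h(\psi_1,\zeta\psi_0)+(\lambda+E)\rho_1^2-2h(\psi_2,J\psi_1)+\Lambda\rho_2^2+\lambda\sum_{j\ge3}\rho_j^2 .
$$

Let $Y_1=\sqrt d\,\zeta$ and $Y_2=JY_1/\gamma_2$ be the normalized zonal harmonics. Define

$$
\phi=1+b_1Y_1+b_2Y_2,\qquad \chi=\psi-\psi_0\phi ,
$$

so that $\chi_0=0$. Completing the square in $\psi_2$, and using (11) and the upper bound in (12), we find

$$
\mathcal Q\ge N\|\chi_1\|^2+\Lambda\Big\|\chi_2-\frac h\Lambda J\chi_1\Big\|^2+\lambda\sum_{j\ge3}\|\chi_j\|^2 .
$$

The middle term is at least $\frac\Lambda2\|\chi_2\|^2-\nu E\|\chi_1\|^2$. The lower bounds in (12) and (13) therefore give $\mathcal Q\ge\lambda\|\chi\|^2$.

Let $\eta$ be the $L^2$ distance from $\psi$ to the line spanned by $\phi$. We have proved $K\ge sg+4\eta^2/d$.

*Step 4: the trial function.* From now on $s\le1/2$. Put $\hat\phi=\phi/\|\phi\|$ and

$$
S^\circ=d\Big(\int\hat{\mathbf e}\hat{\mathbf e}^T\hat\phi^2-\mathbf m\mathbf m^T\Big),\qquad q=\int\frac{d\,\zeta^2-1}{d-1}\,\hat\phi^2 .
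$$

Here $\mathbf m$ is still the mean under $\pi$. The matrix $S^\circ$ has eigenvalue $1+\lambda q-d\,s$ along $\hat{\mathbf n}$ and $1-q$ perpendicular to it. Also,

$$
\frac{d\,s}4\le\frac{b_1^2}{1+b_1^2}=\frac{d\,s}{4-s+k^2s^2}\le\frac{2d\,s}7 . \tag{14}
$$

For $d=2$,

$$
q=\frac{(1+3s/16)\,b_1^2}{1+b_1^2+b_2^2}.
$$

Here $\nu\le0.3$ and $b_1^2\le s$, so $b_2^2=2\nu^2b_1^4\le3s/16$. By (14), $s/2\le q\le2s/3$.

For $d=3$,

$$
q=\frac{(\frac25+\nu)\,b_1^2+\frac27b_2^2}{1+b_1^2+b_2^2}.
$$

Here $1/3\le\nu\le5/12$ and $b_1^2\le2/3$, so $b_2^2=\frac54\nu^2b_1^4\le0.15\,b_1^2\le0.1$. By (14), $q\le0.86\cdot\frac67s\le\frac34s$. Moreover, $q$ is a weighted mean of $(\frac25+\nu)b_1^2/(1+b_1^2)$ and $2/7$, both of which are at least $11s/20$.

In both dimensions it follows that

$$
0\le1-q\le\omega,\qquad 0\le1+\lambda q-d\,s\le1-cs .
$$

Since $\sqrt{1-cs}\le1-cs/2\le\omega$, the matrix $S^\circ$ is admissible.

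*Step 5: comparison with the trial function.* By (10), it remains to prove $\|S-S^\circ\|_{\rm op}\le Z_d(\eta)$. Take a unit vector $\hat{\mathbf n}'$, and put $f=d\,(\hat{\mathbf e}\cdot\hat{\mathbf n}')^2\in[0,d]$. We must bound $|\int f(\psi^2-\hat\phi^2)|$.

For $d=2$ this is at most $\int|\psi^2-\hat\phi^2|\le\|\psi-\hat\phi\|\,\|\psi+\hat\phi\|=2\eta$.

For $d=3$, subtract from $f$ its mean under $\hat\phi^2$, and split $\psi$ into its parts parallel and perpendicular to $\hat\phi$. This gives the bound $2\eta\sqrt{\operatorname{Var}f}+3\eta^2$, where the variance refers to $\hat\phi^2$.

In Legendre polynomials of $\hat{\mathbf e}\cdot\hat{\mathbf n}'$, we have $f=1+2P_2$ and $P_2^2=\frac15+\frac27P_2+\frac{18}{35}P_4$. The mean of $P_4$ is at most $\frac27b_2^2\le\frac1{35}$. Maximizing over the mean of $P_2$ yields

$$
\operatorname{Var}P_2\le\frac15+\frac1{49}+\frac{18}{35^2}<0.236 .
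$$

Hence $2\sqrt{\operatorname{Var}f}<1.95$. ∎

#### 4. Role of the measurement

The second lemma bounds $\mathcal R$ and is purely algebraic.

**Lemma 5.** *If $s\ge1/2$, then $\mathcal R\ge1$. If $s\le1/2$ and $Z=\max(|S\hat{\mathbf i}|-w_0,0)$, then*

$$
\mathcal R\ge1+c\,\omega^2a-2\omega(Z-Z^2).
$$

*Proof.* Put

$$
\sigma=\frac{1-s}{1-ks/d},\qquad S^*=\sigma(\mathbb 1-k\,\mathbf m\mathbf m^T),\qquad G=\mu d(1-s)(1-\sigma g).
$$

The matrix $X=S-S^*$ is traceless, and $BS^*=\sigma g\,\mathbb 1$. With $w=|S\hat{\mathbf i}|$, it follows that

$$
\mathcal R=2-G-w^2+\mu\operatorname{tr}XBX .
$$

We first show that $G\le1-\omega^2$ for $0\le s<1$.

For $d=2$, the bound $g\ge(1-3s/8)^{-1}$ gives $G\le3s(1-s)(16+9s)/(8-3s)^2$. This is at most $s(1-s/4)=1-\omega^2$, because

$$
64-172s+192s^2-9s^3\ge64-172s+183s^2>0 .
$$

For $d=3$, put $z=\sqrt{1-s}$, so that $G=6z^2(1-z)(2-z)/(2+z^2)$. The claim reduces to

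$$
638(z^{-2}+z^{-1})+2961z+121(z^2+z^3)\ge4239 .
$$

The left side is convex. At $z=4/5$ it exceeds $4302$, and its derivative lies between $-103$ and $0$. Hence it exceeds $4281$ on $(0,1]$.

Next, $B\ge g\mathbb 1$, and a traceless symmetric matrix satisfies $\operatorname{tr}X^2\ge\frac d{d-1}\|X\|_{\rm op}^2$. With $y=|S^*\hat{\mathbf i}|\le\sigma$, we conclude that

$$
\mathcal R\ge1+\omega^2-w^2+3g\,(w-y)^2 . \tag{15}
$$

Suppose $s\ge1/2$. Then $g\ge5/4$, and minimizing (15) over $w$ gives $\mathcal R\ge1+\omega^2-\frac{15}{11}\sigma^2$. Furthermore,

$$
\frac\sigma\omega\le\frac{1-s}{(1-3s/8)(1-11s/20)}<0.85,
$$

because the middle expression decreases in $s$ and is below $0.85$ at $s=1/2$. Thus $\mathcal R\ge1$.

Suppose $s\le1/2$. We check that $S^*$ is admissible. First, $\sigma\le1-(1-k/d)s\le\omega$. For $d=3$, the remaining condition follows from $1-s\le\sqrt{1-3s/2}$. For $d=2$, it follows from

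$$
\frac{\sigma(1-ks)}\omega=\frac{(1-s)(1-3s/4)}{(1-3s/8)(1-s/2)}\le1-\frac{7s}8\le\sqrt{1-\frac{4s}3}.
$$

Therefore $y\le w_0$, and (15) gives $\mathcal R\ge1+\omega^2-(w_0+Z)^2+3Z^2$. The assertion follows from $w_0\le\omega\le1$. ∎

*Proof of Proposition 3.* For $s\ge1/2$, the lemmas give $\mathcal D\ge a$ and $\mathcal R\ge1$.

For $s\le1/2$, decrease $\eta$ in Lemma 4 until $Z=Z_d(\eta)$. Then $Z-Z^2\le2\eta-2\eta^2$. This is immediate for $d=2$. For $d=3$, the right side exceeds the left by at least $\eta\,(0.05-1.2\eta+11.7\eta^2)\ge0$. The two lemmas now give

$$
\mathcal D\ge a+\frac4c\eta^2,\qquad \mathcal R\ge(1-2\omega\eta)^2+c\,\omega^2a .
$$

By the Cauchy–Schwarz inequality,

$$
\mathcal D\mathcal R\ge\big[\sqrt a\,(1-2\omega\eta)+2\eta\,\omega\sqrt a\big]^2=a . \qquad ∎
$$

### B. Approaching the bound

#### 1. Strategy of control

A displacement recorded at high motility says more about the orientation than one recorded at low motility. We therefore weight each displacement by the motility at which it occurred. For $0<\beta<\sqrt{2\lambda}$ and small $\epsilon>0$, let

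$$
du=-\lambda(u-\epsilon)\,dt+\beta u\Big(1-\frac u{\sqrt\epsilon}\Big)dx,\qquad u(0)=\epsilon . \tag{16}
$$

At both ends of $[0,\sqrt\epsilon]$ the noise coefficient vanishes and the drift points inwards. Hence eqn. (16) has a unique global solution in this interval, and the solution is a non-anticipating functional of $x$.

To see its meaning, omit the saturation factor and take the limiting gain $\beta=\sqrt{2\lambda}$. Apart from an initial term, the solution in physical units is

$$
v(t)\propto\int_0^te^{-2\delta/\tau_R}\exp\Big[\frac{x(t)-x(t-\delta)}{\sqrt{D_T\tau_R}}\Big]d\delta .
$$

This is an exponential version of the linear rule of Ref. [3], averaged over delays. It has the form of a discounted Shiryaev statistic from change detection [16].

#### 2. Cost of the strategy

*Proof of Theorem 2.* The lower bound follows from Theorem 1. For the upper bound we use (16).

Let $\tau$ be a bounded stopping time, and write

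$$
[f]=\Big\langle\int_0^\tau f\,dt\Big\rangle,\qquad U=[u^2],\qquad V=[u^3]/\sqrt\epsilon,\qquad Q=e_x^2-1/d .
$$

Constants in $O(\cdot)$ depend only on $d$ and $\beta$, and not on $\tau$. The functions $e_x$ and $Q$ are eigenfunctions of $-\Delta$ with eigenvalues $\lambda$ and $2d$, so $[e_x]$ and $[Q]$ are $O(1)$.

Itô's formula for $u$ gives $\epsilon\langle\tau\rangle\le[u]+O(U+\sqrt\epsilon)$. Multiplying by $\epsilon$ and using $2\epsilon u\le\epsilon^2+u^2$, we find

$$
\epsilon^2\langle\tau\rangle=O(U+\sqrt\epsilon). \tag{17}
$$

Choose $p\in(2,3)$ with $(p-1)\beta^2<2\lambda$. The drift of $u^p$ is at most

$$
-p\Big(\lambda-\tfrac12(p-1)\beta^2-\beta\sqrt\epsilon\Big)u^p+p\lambda\epsilon\,u^{p-1}.
$$

For small $\epsilon$, Young's inequality gives $[u^p]=O(\epsilon^p(1+\langle\tau\rangle))$. With (17), this implies

$$
V\le\epsilon^{1-p/2}[u^p]=O\big(\epsilon^{p/2-1}(U+\sqrt\epsilon)\big).
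$$

Itô's formula for $uQ$, $u^2Q$ and $ue_x$ gives, respectively,

$$
\begin{aligned}
(\lambda+2d)\,[uQ]&=O(U+\sqrt\epsilon),\\
(2\lambda+2d-\beta^2)\,[u^2Q]&=2\lambda\epsilon\,[uQ]+O(V+\epsilon),\\
2\lambda\,[ue_x]&=\beta U/d+\beta\,[u^2Q]+O(V+\sqrt\epsilon).
\end{aligned}
$$

Since $\langle x(\tau)\rangle=[ue_x]$, we obtain

$$
\langle x(\tau)\rangle=\Big(\frac\beta{2\lambda d}+O(\epsilon^{p/2-1})\Big)U+O(\sqrt\epsilon). \tag{18}
$$

Take $\tau=\min(\tau_L,n)$. The left side of (18) is at most $L$, so for small $\epsilon$ the quantity $U$ is bounded uniformly in $n$. By (17), $\langle\tau_L\rangle<\infty$. Letting $n\to\infty$ yields

$$
\limsup_{\epsilon\to0}\Big\langle\int_0^{\tau_L}u^2dt\Big\rangle\le\frac{2\lambda d}\beta\,L .
$$

As $\beta\uparrow\sqrt{2\lambda}$, the right side tends to $d\sqrt{2\lambda}\,L$, which gives (4) in physical units. The motility stays in $[0,\sqrt\epsilon]$, so it eventually respects any positive cap. ∎

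### C. Consequences

#### 1. Comparison with photon nudging

If the orientation is observed, one can take $u=\epsilon\max(e_x,0)$. This has a positive mean drift and a finite mean arrival time. Since $u^2=\epsilon ue_x$, its cost is proportional to $\epsilon L$ and vanishes as $\epsilon\to0$. The minimum (4) is thus entirely due to the missing orientation.

If $|v|\le v_{\max}$, Theorem 1 gives for every position-based strategy

$$
\tau_{\rm arr}=\langle\tau_L\rangle\ \ge\ \frac{2dL}{v_{\max}^2}\sqrt{\frac{D_T}{\tau_R}} . \tag{19}
$$

For spheres at fixed $v_{\max}$, this bound grows as $R_0^{-2}$. As an example, take $R_0=50$ nm in water, where $D_T\approx4.3\ \mu{\rm m}^2/{\rm s}$, and $v_{\max}=10\ \mu{\rm m/s}$. Then $L/\tau_{\rm arr}$ is at most about $0.16\ \mu{\rm m/s}$, even with perfect position data. On–off nudging with the true orientation has drift $v_{\max}/4=2.5\ \mu{\rm m/s}$.

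#### 2. Feedback with a single delay

Consider the rule $u=\epsilon\{1+\beta(x(t)-x(t-\delta))\}$ of Ref. [3]. We omit the trap, allow negative values of $u$, and set $x(t)=0$ for $t\le0$.

For $\epsilon\beta\delta<1$, the integral equation for $x(t)-x(t-\delta)$ is a contraction in $L^2$, uniformly in time. One iteration gives, at fixed $\beta,\delta>0$ and for $t\ge\delta$,

$$
\langle ue_x\rangle=\epsilon^2\beta\,\frac{1-e^{-\lambda\delta}}{\lambda d}+O(\epsilon^3),\qquad
\langle u^2\rangle=\epsilon^2(1+\beta^2\delta)+O(\epsilon^3).
$$

For small $\delta$, the drift agrees with Ref. [3]. In the limit $\epsilon\to0$, the cost per distance is smallest at $\beta^2\delta=1$. In physical units, it then exceeds the optimum by the factor

$$
\frac{\sqrt{2\delta/\tau_R}}{1-e^{-\delta/\tau_R}} .
$$

The minimum of this factor is about $2.22$, at $\delta\approx1.26\,\tau_R$. At the delay $\delta=\tau_R/65$ used in Ref. [3], it is about $11.5$. For weak propulsion, translational noise thus favours delays comparable to $\tau_R$.

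#### 3. Localization

Suppose that a position-based strategy keeps $\langle|x(t)|\rangle\le\ell$ at all times. In physical units, let $F$ be even, with $F(0)=0$ and $F''(x)=\ell^{-1}\max(1-|x|/(2\ell),0)$. Then $|F'|\le1$ and $\langle F''\rangle\ge1/(2\ell)$. Itô's formula for $F(x)$, together with eqn. (5) for $\theta=-F'(x)$, gives

$$
\liminf_{t\to\infty}\frac{\mathcal W(t)}t\ge\frac{d\,k_BT}{\ell}\sqrt{\frac{D_T}{\tau_R}} .
$$

We do not claim that the constant in this last bound is optimal.

## IV. Summary

We have found the minimal quadratic cost of bringing a free active Brownian particle to a plane in finite mean time, in two and three dimensions, when its motility is controlled from positions alone. The cost is $2d\,k_BT$ for each distance $\sqrt{D_T\tau_R}$. The lower bound rests on one inequality for the conditional distribution of the orientation, so it holds for every form of memory. A rule with a single memory variable approaches it.

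The minimum is approached in the limit of slow transport. We have not determined the least cost at a prescribed arrival time, and we do not claim that eqn. (19) is sharp. External forces and controlled turning lie outside the model. Another open case is an ensemble driven by one common light source, where the same propulsion must probe and move many particles.
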